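# Learning with hard/soft pointwise constraints in Sobolev spaces: nearly optimal solutions in nearly linear time, and online

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimization of a $W^{k,p}$ regularizer under $N$ convex hard and soft pointwise constraints is studied in fixed dimension $d$, for all $1\le p\le\infty$ with $kp>d$. For inputs of logarithmic bit length, the problem is shown to be equivalent, up to a factor $1+\varepsilon$, to a linear program of nearly linear size and polylogarithmic treewidth. Hence a function that satisfies all hard constraints exactly, with cost within $1+\varepsilon$ of the optimum, is computed in $N(\varepsilon^{-1}\log N)^{O(1)}$ operations. A special case is Fefferman's problem of $(1+\varepsilon)$-optimal $C^k$ interpolation, in every order and dimension. When the constraints arrive one at a time, such a function is maintained deterministically in amortized time $N^{o(1)}$ per constraint. Allowing deletions at the same cost would give an almost linear algorithm for Hopcroft's problem.

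**Index Terms**—Hard and soft constraints, Sobolev spaces, representer theorems, smooth selection, treewidth, incremental learning.

## I. INTRODUCTION

In the framework of Gnecco, Gori, Melacci, and Sanguineti [1], an agent seeks the most parsimonious function in a Sobolev space that obeys some pointwise constraints and pays for violating others. Their representer theorem expresses the optimum through the constraint reactions. They identify the computation of the reactions as the main obstacle to using it, and they motivate their theory by the need for effective algorithms.

We ask how much work the agent must spend on each constraint. The answer is polylogarithmic if the constraints are given together, and subpolynomial if the agent must be consistent and nearly optimal after each arrival. Neither bound needs a Hilbert norm, a margin, or a regular distribution of the points.

The closest earlier results concern Whitney-type problems. Fefferman and Klartag [2] interpolate in $C^k$ in $O(N\log N)$ operations, with norm optimal up to a constant factor. Fefferman, Israel, and Luli [3] do the same in $W^{k,p}$ for $p>d$. Fefferman and Guillén Pegueroles [4] treat convex targets in $C^k$, again up to a constant factor and with slightly enlarged targets.

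Fefferman raised the problem of replacing the constant by $1+\varepsilon$. He obtained $C(\varepsilon)N\log N$ operations when full Taylor polynomials are prescribed [5], and for values in $C^2(\mathbb R^2)$ [6]. For values in general, the algorithm of [5] solves one large linear program and is far from linear in $N$.

For $p=2$, nearly linear solvers for linear problems follow from the screening effect [7]. Incremental support vector training goes back to [8], where an update can take time quadratic in the number of support vectors, or more.

Our batch theorem gives the factor $1+\varepsilon$, exact convex constraints, and the whole range $kp>d$, with polynomial dependence on $1/\varepsilon$. Its main interest is for $p\ne2$. To our knowledge, the online theorem is new even for support vector machines. Unlike the bounds in [2]–[6], ours depend on the bit length of the input.

The main idea is to replace the agent by a hierarchy of local agents on overlapping boxes, required to agree at only a few points. Convex combinations of their functions preserve every convex pointwise constraint, including the agreements imposed higher in the hierarchy. The agreement points are analogous to Arora's portals [9]. The batch algorithm uses the solver of Dong, Lee, and Ye [10]. The online algorithm combines Benders decomposition [11], inscribed ellipsoids [12], and Rademacher–Menshov chaining. An offline precedent for querying each term of a decomposable problem only a few times is [13].

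Section II states the problem and Section III introduces the local agents. Section IV gives the representer theorem and the batch algorithm. Section V treats online learning, Section VI gives case studies, and Section VII is a discussion. Proofs are in the Appendix.

## II. FORMULATION OF THE LEARNING PROBLEM

Fix integers $d,n,k\ge1$ and $p\in[1,\infty]$, rational or infinite, with $kp>d$. Let $\mathcal X$ be $[0,1]^d$ or $\mathbb R^d$. For $f\in W^{k,p}(\mathcal X;\mathbb R^n)$ write $Df=(\partial^\alpha f)_{|\alpha|\le k}$. Fix a polynomial-time computable seminorm $\Psi$ such that $\|\Psi(Df)\|_{L^p}$ is equivalent to the Sobolev norm. Set
$$R(f)=\int_{\mathcal X}\Psi(Df)^p\,dx\quad(p<\infty),\qquad R(f)=\operatorname{ess\,sup}\Psi(Df)\quad(p=\infty).$$

A *constraint* consists of a *site* $x_i$ and a function $V_i:\mathbb R^n\to[0,\infty]$. This function is infinite outside a nonempty polyhedron (the hard part) and is a maximum of affine functions on it (the soft part). Each $V_i$ has at most $M$ inequalities and pieces, with $L$-bit rational coefficients. The sites are distinct points of $2^{-L}\mathbb Z^d\cap[0,1]^d$.

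**Problem LMPC.** Minimize
$$\mathcal E(f)=R(f)+\sum_{i=1}^N V_i(f(x_i)).$$

The name is taken from [1]. Denote the infimum by $\mathrm{OPT}$, and let $2^{-L}\le\varepsilon\le1/2$. We call $f$ *$\varepsilon$-optimal* if $\mathcal E(f)\le(1+\varepsilon)\mathrm{OPT}$. Such an $f$ satisfies every hard constraint exactly.

Constants $c,C>0$ depend only on $d,n,k,p,\Psi$. It suffices to obtain the factor $1+C\varepsilon$ for small $\varepsilon$. This permits three normalizations.

1. *$\Psi$ is a polyhedral norm with $\varepsilon^{-C}$ facets and $\varepsilon|\xi|\le\Psi(\xi)\le C|\xi|$.* Indeed, changing $\Psi(\xi)$ by $O(\varepsilon)|\xi|$ changes $R$ by a factor $1+O(\varepsilon)$.

2. *$\mathcal X$ is a cube whose side $H_0\le4\varepsilon^{-2}$ is a power of two.* For $\mathbb R^d$, solve the problem on $[-A,A]^d$, with $A\in[\varepsilon^{-2},2\varepsilon^{-2}]$ a power of two. Then multiply by a cutoff that equals $1$ on the unit cube and has derivatives $O(\varepsilon^2)$.

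3. *$2^{-CL}\le\mathrm{OPT}\le2^{CL}$.* Disjoint bumps give the upper bound. If all $V_i(0)$ vanish, then $f=0$ is optimal. Otherwise some $V_i$ is at least $2^{-CL}$ on a ball of radius $2^{-CL}$ about $0$, and the Sobolev embedding gives the lower bound.

Fix $B=2^{CL}$ such that, for every instance, $4\,\mathrm{OPT}\le B$, and $\mathcal E(f)\le2\,\mathrm{OPT}$ implies $\|f\|_\infty\le B$. We also use a tolerance $\tau=2^{-C_1L}$, where $C_1$ is chosen last. The constants in error terms $2^{CL}\tau$ do not depend on $C_1$.

## III. LOCAL AGENTS AND COHERENCE CONSTRAINTS

### A. Overlapping dissections

Let $b$ and $\lambda$ be powers of two with $4\le b\le2^{CL}$ and $c/L\le\lambda\le1/4$. Put $H_j=H_0b^{-j}$, and let $J$ be the least integer with $3H_J<2^{-L}$. Let $\delta$ be the largest power of two not exceeding $\varepsilon/J$, and set
$$a_j=\lambda H_j,\qquad h_j=\delta^3a_j\le1.$$

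We build a tree whose root carries the cube $\mathcal X$. A node $v$ of level $j$ carries a closed box $Q_v$, with sides in $[H_j,3H_j]$ and vertices in $a_j\mathbb Z^d$.

For $j<J$, choose an *offset* $\sigma_v\in a_{j+1}\mathbb Z\cap[0,H_{j+1})$. Cut each side $[\alpha,\beta]$ of $Q_v$ at those points $\alpha+\sigma_v+iH_{j+1}$, $i\ge1$, that do not exceed $\beta-H_{j+1}$. Prolong each piece by $a_{j+1}$ beyond each of its cuts. The products of these intervals are the boxes of the children. There are at most $m=(3b)^d$ children, and each point lies in at most $2^d$ of them.

Tensor products of a fixed piecewise polynomial $C^{k+1}$ step give functions $\theta_c\ge0$ on $Q_v$, indexed by the children, with
$$\sum_c\theta_c=1,\qquad \theta_c=0\text{ outside }Q_c,\qquad|\partial^\beta\theta_c|\le Ca_{j+1}^{-|\beta|}\quad(|\beta|\le k).$$

The *pins* of $v$ are the points of $Z_v=Q_v\cap h_j\mathbb Z^d$. A pin of $v$ is a pin of every child that contains it. A box of level $J$ contains at most one site, and that site is a pin. We call $v$ *simple* if it has level $J$ or its box contains no site.

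Put $w=\omega=1$ at the root. On $Q_c$ define $w_c=w_v\theta_c$ and $\omega_c=\omega_v(\theta_c+\delta)$. The agent at $v$ has the costs
$$R_v(f)=\int_{Q_v}\omega_v\Psi(Df)^p\,dx,\qquad S_v(f)=\sum_{x_i\in Q_v}w_v(x_i)V_i(f(x_i)),$$
with the convention $0\cdot\infty=\infty$. For $p=\infty$, $R_v$ is the unweighted essential supremum on $Q_v$.

Write $\bigoplus$ for a sum when $p<\infty$ and for a maximum when $p=\infty$. The definitions give
$$\bigoplus_cR_c(f)\le(1+2^d\delta)R_v(f),\qquad\sum_cS_c(f)=S_v(f).\tag{1}$$
The next lemma is an approximate converse.

**Lemma III.1 (Gluing).** *Let $f_c\in W^{k,p}(Q_c)$ be given for the children of $v$. Suppose that any two differ by at most $t\le1$ at their common pins. Then $f=\sum_c\theta_cf_c$ satisfies*
$$S_v(f)\le\sum_cS_c(f_c),\qquad R_v(f)\le(1+C\delta)\bigoplus_cR_c(f_c)+2^{CL}t.$$

**Lemma III.2 (Finite local models).** *For each $v$ one can construct, in time $(L/\varepsilon)^C$, a linear family $q\mapsto g_{v,q}$ of piecewise polynomial $C^k$ functions on $Q_v$, and a linear programming description of a convex polyhedral function $\widehat R_v(q)\ge0$, such that:*

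*(i) If $|q|_\infty\le3B$, then $R_v(g_{v,q})\le(1+C\delta)\widehat R_v(q)+2^{CL}\tau$.*

*(ii) For each $f\in W^{k,p}(Q_v)$ there is $q$ with $|q|_\infty\le2\|f\|_\infty$, $g_{v,q}=f$ on $Z_v$, and $\widehat R_v(q)\le(1+C\delta)R_v(f)$.*

### B. States

A *state* of $v$ is a vector $u=(y,r,s)$, where $y:Z_v\to\mathbb R^n$ lists pin values and $r,s$ are real budgets. Its dimension is at most $\Delta=(L/\varepsilon)^C$.

A state of $v$ is *coherent* with states $(y_c,r_c,s_c)$ of its children if any two of the lists $y,y_c$ agree where both are defined, $\bigoplus r_c\le r$, and $\sum s_c\le s$. It is *almost coherent* with them if each of these linear relations is violated by at most $2\tau$.

For a sufficiently large constant $C_0$, put
$$K_j=(1+C_0\delta)^{J-j+1}\le1+C\varepsilon,\qquad\tau_j=(4m)^{J-j}2^{C_0L}\tau.$$
Since $(4m)^J\le2^{CL}$, we can choose $C_1$ so that $\tau_0\le\varepsilon\,\mathrm{OPT}$ for every normalized instance.

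For $v$ of level $j$, define the *admissible states* and, if $v$ is simple, the *model states*:
$$\mathcal A_v=\{(f|_{Z_v},r,s):\ \|f\|_\infty\le B,\ K_jR_v(f)\le r\le B,\ S_v(f)\le s\le B\},$$
$$\mathcal P_v=\{(g_{v,q}|_{Z_v},r,s):\ |q|_\infty\le3B,\ \widehat R_v(q)\le r,\ S_v(g_{v,q})\le s\}.$$
Here $f$ ranges over $W^{k,p}(Q_v)$. Adding constraints can only shrink $\mathcal A_v$.

A function $f$ *realizes* $(y,r,s)$ at $v$ if
$$\max_{Z_v}|f-y|_\infty\le2(J-j+1)\tau,\qquad R_v(f)\le K_jr+\tau_j,\qquad S_v(f)\le s+\tau_j.$$

**Proposition III.3.**

*(i) An admissible state of level $j<J$ is coherent with some admissible states of the children. If $v$ is simple, then $\mathcal A_v\subseteq\mathcal P_v$, with witnesses satisfying $|q|_\infty\le2B$.*

*(ii) If $v$ is simple, a state within $\ell_\infty$-distance $2\tau$ of $\mathcal P_v$ is realized by the corresponding $g_{v,q}$.*

*(iii) If $u$ is almost coherent with $(u_c)$ and each $f_c$ realizes $u_c$, then $\sum\theta_cf_c$ realizes $u$.*

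*(iv) Realization at a given node is preserved under convex combinations.*

## IV. THE REPRESENTER THEOREM AND THE BATCH ALGORITHM

In this section take $b=4$ and $1/(8J)<\lambda\le1/(4J)$. Choose the offsets independently and uniformly, and stop the tree at simple nodes.

The *row graph* of a linear program has its rows as vertices, two being adjacent when they share a variable. Bounds on single variables are not counted as rows.

**Theorem IV.1 (Representer theorem with small treewidth).** *Let $\mathcal L=(LM/\varepsilon)^C$. With probability at least $1-2^{-L}$, every point of $\mathcal X$ lies in at most $CL^2$ leaf boxes, and one can construct in $N\mathcal L$ operations a linear program with the following properties.*

*(i) It has at most $N\mathcal L$ rows and variables, and comes with a tree decomposition of its row graph of width at most $\mathcal L$.*

*(ii) Its optimal value is at most $(1+C\varepsilon)\mathrm{OPT}$.*

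*(iii) Every feasible point of value $t$ supplies coefficients $q_v$ such that*
$$f=\sum_{v\ \mathrm{leaf}}w_v\,g_{v,q_v}\tag{2}$$
*satisfies $\mathcal E(f)\le(1+C\varepsilon)t+2\varepsilon\,\mathrm{OPT}$.*

Formula (2) takes the place of the Green's function expansion of [1]. It is approximate, but it holds for every $p$, and its coefficients interact only through small separators.

**Theorem IV.2 (Batch learning).** *There is a randomized algorithm, using an expected number $N(LM/\varepsilon)^C$ of arithmetic operations, that with probability at least $1-2^{-L}$ returns an $\varepsilon$-optimal $f\in C^k$ whose jet $Df(x)$ can be evaluated at any point in $(L/\varepsilon)^C$ operations.*

## V. CONSTRAINTS THAT ARRIVE ONE AT A TIME

### A. Insertions

**Theorem V.1 (Online learning).** *Let*
$$T=M^C\exp\Big(C\sqrt{L\log(L/\varepsilon)}\Big).$$
*There is a deterministic algorithm that processes any sequence of $N$ constraints in total time $NT$. After each arrival, it knows the current $\mathrm{OPT}$ within a factor $1+\varepsilon$ and holds an $\varepsilon$-optimal function. This function can be evaluated at any $O(L)$-bit point in time $T$.*

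For $L=O(\log N)$ and $M/\varepsilon=N^{o(1)}$, we have $T=N^{o(1)}$. Each constraint may be chosen after seeing the current function.

The algorithm uses $\lambda=1/4$, zero offsets, and $\log_2b=\lceil\sqrt{L\log(L/\varepsilon)}\rceil$. Its unit is a *monitor*, attached to a node $v$ and a fixed state $u$ with $O(L)$-bit entries and $|u|_\infty\le2B$. A monitor receives the constraints located in $Q_v$. While it is *open*, it represents a function realizing $u$. When it *closes*, it returns a *cut*: an inequality $\langle\nu,u'\rangle\le\beta$, with $O(L)$-bit coefficients and $|\nu|_1\le1$, that holds on $\mathcal A_v$ and is violated by $u$ by more than $\tau$. Cuts stay valid after later arrivals.

While $v$ is simple, the monitor stays open exactly when $u$ is within $2\tau$ of $\mathcal P_v$.

Otherwise, let $N_v$ count the sites in $Q_v$, and let $\bar N$ be the least power of two with $\bar N\ge N_v$. The monitor starts a new *phase*, from scratch, whenever $\bar N$ changes. For each child $c$ it keeps:

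- a weight $\pi_c$, the least power of two that is at least $1+mN_c/\bar N$;
- a polytope $P_c\supseteq\mathcal A_c$, defined by $|u_c|_\infty\le B$ and the cuts received from $c$ in this phase;
- the polytope $P_c^+$ obtained by raising all right-hand sides of $P_c$ by $\tau/2$;
- at most $2\Delta$ monitors at $c$.

Note that $\sum_c\pi_c\le Cm$. Let $\mathcal Y$ be the convex set of tuples $(u_c)$ that are coherent with some state within $2\tau$ of $u$. The following *round* is run at the start of a phase, and again whenever a weight changes or a monitor of a child closes.

1. If $\mathcal Y\cap\prod_cP_c$ is empty, close.
2. Otherwise find ellipsoids $E_c\subseteq P_c^+$, whose tuple of centers lies in $\mathcal Y$, that maximize $\sum_c\pi_c\log\operatorname{vol}E_c$ up to an additive error $\zeta$. Here $\zeta$ is a small constant times $\Delta^{-3}$.
3. *Renew* each child that has no monitors, has a new weight, has a closed monitor, or whose center lies outside the convex hull of its monitored states.

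To renew $c$, discard its monitors and write $E_c=u_c+A_c\mathbb B$, with $\mathbb B$ the unit ball and $A_c$ positive definite. Start monitors at the states $u_c\pm\frac12A_ce_i$, rounded to $O(L)$ bits, and feed them all constraints in $Q_c$.

Renewal is expensive, so the following estimate is the heart of the analysis.

**Lemma V.2 (Few renewals).** *In one phase, the sum of the weights $\pi_c$ over all renewals is at most $Cm\Delta^4L^4$.*

### B. Deletions

Hopcroft's problem asks whether any of $N$ points in the plane lies on any of $N$ lines. The best known bound is $O(N^{4/3})$ [14]. The next reduction uses the device of squaring the equation of a line, as in [15].

**Proposition V.3.** *Let $d=2$, $n=1$, and $k-2/p>2$. Suppose that $\mathrm{OPT}$ can be maintained within a factor $2$, under insertions and deletions with $M=O(1)$, in amortized time $2^{o(L)}$. Then Hopcroft's problem with $O(\log N)$-bit integer data can be solved in time $N^{1+o(1)}$.*

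## VI. CASE STUDIES

### A. Hard linear and soft quadratic constraints

Take $p=2$ and the regularizer of [1], assumed equivalent to the Sobolev norm. On the range $|z|\le2^{CL}$, replace each squared residual by its chords at geometrically spaced points. This gives relative error $\varepsilon$, negligible additive error, and $M=(L/\varepsilon)^C$. Thus Theorems IV.2 and V.1 cover both the bilateral and the unilateral problems of [1, Section VII]. Since $R$ is quadratic, the output also satisfies $R(f-f^o)\le\varepsilon\,\mathrm{OPT}$, where $f^o$ is the exact minimizer.

The constraints $y_if(x_i)\ge1$ give the hard-margin support vector machine without bias term, for instance with a Matérn kernel of integer Sobolev order. Theorem V.1 maintains a separator whose margin is within $1+\varepsilon$ of the maximum. The time bound involves neither the margin nor the number of support vectors.

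### B. Interpolation and selection

Let each $V_i$ be the indicator of a point or a polyhedron. For $p=\infty$, Theorem IV.2 gives an exact $C^k$ interpolant or selection whose norm is within $1+\varepsilon$ of the least possible. For $p<\infty$ it gives the same in $W^{k,p}$, including the range $d/k<p\le d$ not covered by [3].

## VII. DISCUSSION

However many constraints lie in a region, polylogarithmically many shared values suffice to coordinate it with its surroundings, up to a factor $1+\varepsilon$. Both algorithms rest on this fact. It uses the pointwise form of the constraints in an essential way, since gluing does not preserve constraints on derivatives.

The exponents in our bounds grow with the dimension, and no practical efficiency is claimed. We have not obtained a bound $C(\varepsilon)N\log N$ independent of the bit length, nor polylogarithmic time per insertion.

## APPENDIX: TECHNICAL DEFINITIONS AND PROOFS

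We use the Bramble–Hilbert lemma and the Sobolev embedding [16] in the following form. Fix $0<\gamma<\min(1,k-d/p)$. On a box $U$ with sides comparable to $h\le1$, each $f\in W^{k,p}(U)$ has a polynomial $P$ of degree less than $k$ with
$$\sum_{i\le k}h^i\|\nabla^i(f-P)\|_p+h^{d/p}\big(\|f-P\|_\infty+h^\gamma[f-P]_{C^\gamma}\big)\le Ch^k\|\nabla^kf\|_p.\tag{3}$$
If $U$ is a cube of side $kh$, then $P$ is controlled by its values on the grid $Z\subset U$ of spacing $h$. Hence
$$\sum_{i\le k}h^i\|\nabla^if\|_p\le Ch^k\|\nabla^kf\|_p+Ch^{d/p}\max_Z|f|.\tag{4}$$

For $v$ of level $j$, we have $\omega_v\le C$, and $\log\omega_v$ has Lipschitz constant at most $\sum_{i\le j}C/(\delta a_i)\le C/(\delta a_j)$. Therefore
$$\omega_v(x)\le(1+C\delta^2)\,\omega_v(x')\quad\text{for }x,x'\in Q_v,\ |x-x'|\le Ch_j.\tag{5}$$

The first two proofs are written for $p<\infty$. For $p=\infty$, omit the weights and replace $\ell_p$ sums by maxima.

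**Proof of Lemma III.1.** The bound on $S_v$ follows from the convexity of each $V_i$.

Put $h=h_{j+1}$ and $a=a_{j+1}$, and let $e$ be a cell of the grid $h\mathbb Z^d$ in $Q_v$. Only children containing $e$ contribute to $f$ on $e$. Their intersection is a grid box with sides at least $2a$, so it contains a grid cube $e^*\supseteq e$ of side $kh$. Fix one such child $c_0$. Since $\sum\theta_c=1$, on $e$ we have
$$\partial^\alpha f-\sum_c\theta_c\partial^\alpha f_c=\sum_c\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\partial^\beta\theta_c\,\partial^{\alpha-\beta}(f_c-f_{c_0}).$$

Apply (4) to $f_c-f_{c_0}$ on $e^*$, and use $a^{-|\beta|}h^{k-|\alpha|+|\beta|}\le h/a=\delta^3$. The error $G=Df-\sum\theta_cDf_c$ then satisfies
$$\|G\|_{L^p(e)}\le C\delta^3\sum_{c:\,Q_c\supseteq e}\|Df_c\|_{L^p(e^*)}+Ch^{d/p-k}t.$$
The cubes $e^*$ have bounded overlap. Using (5), $\omega_v\le\omega_c/\delta$, and $|\xi|\le\Psi(\xi)/\delta$, we obtain
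$$\Big(\int\omega_v\Psi(G)^p\Big)^{1/p}\le C\delta\Big(\sum_cR_c(f_c)\Big)^{1/p}+2^{CL}t.$$

Jensen's inequality gives $\int\omega_v\Psi(\sum\theta_cDf_c)^p\le\sum R_c(f_c)$. Conclude by Minkowski's inequality and $(x+y)^p\le(1+C\delta)x^p+C\delta^{1-p}y^p$. ∎

**Proof of Lemma III.2.** Write $Q=Q_v$, $H=H_j$, and $h=h_j$.

*The family.* Fix a $C^{k+1}$ function $\psi$, supported in $[-1,1]^d$ and polynomial on unit cells, whose integer translates sum to $1$. For dyadic $\ell\le h$ define
$$I_\ell f(x)=\sum_{z\in Q\cap\ell\mathbb Z^d}\psi\big((x-z)/\ell\big)\,(\Lambda_zf)(x),$$
where $\Lambda_zf$ is the tensor Lagrange interpolant on a block of $(k+1)^d$ grid points in $Q$ that contains $z$. This operator interpolates on the grid and reproduces polynomials of degree at most $k$. Moreover, $|\partial^\alpha I_\ell f(x)|$ is at most $C\ell^{-|\alpha|}$ times the maximum of $|f|$ within distance $C\ell$ of $x$.

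Choose dyadic $h'<\sigma<h$ with $(\sigma/h)^\gamma\le\delta^2$, $h'/\sigma\le\delta^2$, and $h/h'\le\delta^{-C}$. For a pair $q=(q',q'')$ of grid functions, put $g_{v,q}=I_{h'}q'+I_hq''$.

*Approximation.* Let $\rho=\sigma/H$, and let $\varphi$ be a fixed smooth probability density, rescaled to a cube of side $H$ inside $Q$. Define
$$Uf(x)=\int f\big((1-\rho)x+\rho y\big)\varphi(y)\,dy.$$
This averages $f$ over points of $Q$ within $C\sigma$ of $x$, and $\partial^\alpha Uf=(1-\rho)^{|\alpha|}U\partial^\alpha f$. Since $\rho\le\delta^2$, Jensen's inequality and (5) give $R_v(Uf)\le(1+C\delta)R_v(f)$.

Take $g=I_{h'}Uf+I_h(f-Uf)$. It equals $f$ at the pins, and its coefficients are at most $2\|f\|_\infty$. Let $e$ be an $h$-cell and $e^+$ its $Ch$-neighborhood in $Q$ for the maximum norm. The Bramble–Hilbert lemma of order $k+1$, together with differentiation of the kernel of $U$, gives
$$\|I_{h'}Uf-Uf\|_{W^{k,p}(e)}\le C(h'/\sigma)\|\nabla^kf\|_{L^p(e^+)}.$$

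Next write $f=P+f_1$ on $e^+$ as in (3). The Hölder bound yields
$$\|I_h(f_1-Uf_1)\|_{W^{k,p}(e)}\le C(\sigma/h)^\gamma\|\nabla^kf\|_{L^p(e^+)}.$$
Since $UP$ is a polynomial of degree less than $k$, we have $I_h(P-UP)=P-UP$. The $W^{k,p}(e)$-norm of this polynomial is at most $C(\sigma+\rho)\|f\|_{W^{k,p}(e^+)}$.

Thus $\|g-Uf\|_{W^{k,p}(e)}\le C\delta^2\|f\|_{W^{k,p}(e^+)}$. Summing with (5) gives $R_v(g)\le(1+C\delta)R_v(f)$.

*The polyhedral cost.* Every $Dg_{v,q}$ is a polynomial of bounded degree on each $h'$-cell. Split these cells into cubes of side $\delta^2h'$, and replace $Dg_{v,q}$ and $\omega_v$ by their values at the centers. By the inverse inequality for polynomials and (5), this changes $R_v(g_{v,q})$ by a factor $1+O(\delta)$.

For $1<p<\infty$, also replace $t^p$ by the maximum of $0$ and rational approximations from below of its tangents at the points $\tau(1+\delta)^i\le2^{CL}$. On the range needed for $|q|_\infty\le3B$, this minorant has relative error $C\delta$ and additive error $\tau$. The resulting function is $\widehat R_v$. It has $(L/\varepsilon)^C$ terms and satisfies (i) and (ii). ∎

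**Proof of Proposition III.3.** (i) If $f$ witnesses admissibility, take the child states $(f|_{Z_c},K_{j+1}R_c(f),S_c(f))$ and apply (1). For simple nodes apply Lemma III.2(ii), recalling that any site in the box is a pin.

(ii) This is Lemma III.2(i).

(iii) The functions $f_c$ differ by $O(J\tau)$ at common pins. Lemma III.1 gives
$$R_v(f)\le(1+C\delta)\big(K_{j+1}(r+2\tau)+m\tau_{j+1}\big)+2^{CL}\tau\le K_jr+\tau_j,$$
and $S_v(f)\le s+2\tau+m\tau_{j+1}\le s+\tau_j$. At a pin of $v$, the value of $f$ is a convex combination of values within $2(J-j)\tau+2\tau$ of $y$.

(iv) Both $R_v$ and $S_v$ are convex. ∎

**Proof of Theorem IV.1.** Fix $x$, and let $X_j$ count the boxes of level $j$ that contain $x$ in the unstopped tree. Such a box has more than one child containing $x$ only if a coordinate of $x$ is within $a_{j+1}$ of a cut. This has conditional probability at most $3d\lambda$. Hence, for $z\ge1$,
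$$\mathbb E\,z^{X_{j+1}}\le\mathbb E\,\phi(z)^{X_j},\qquad\phi(z)=z+3d\lambda(z^{2^d}-z).$$

On $[1,2]$ we have $\phi(z)-1\le(1+C\lambda)(z-1)$. Since $J\lambda\le1$, there is a constant $z_0>1$ with $\mathbb E\,z_0^{X_J}\le2$. Apply Markov's inequality and a union bound over the at most $2^{CL}$ points of $\mathcal X\cap a_J\mathbb Z^d$. With probability at least $1-2^{-L}$, all these points have $X_j\le X_J\le CL$. The same then holds for every $x$, because a box containing $x$ contains the smallest face of this grid that contains $x$.

The stopped tree therefore has $O(NL^2)$ nodes. The variables of the program are:

- a state for each node, with $|y|_\infty\le B$ and $r,s\in[0,B]$;
- coefficients $|q_v|_\infty\le2B$ at each leaf;
- auxiliary variables, bounded by $2^{CL}$, for the maxima in $\widehat R_v$ and $V_i$.

The rows of an internal node express coherence. The rows of a leaf express that $q_v$ witnesses membership in $\mathcal P_v$. The objective is $r+s$ at the root.

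Each variable occurs only in the rows of one node and of its parent. Taking these rows as the bag of the node proves (i). Applying Proposition III.3(i) downward, starting from a nearly optimal function, proves (ii). Applying Proposition III.3(ii) and (iii) upward shows that (2) realizes the root state. So $\mathcal E(f)\le K_0r+s+2\tau_0$, which proves (iii). ∎

**Proof of Theorem IV.2.** We use [10, Theorem 1.1], which states the following. Consider $\min\{c^\top x:Ax=\beta,\ \ell\le x\le u\}$, with $n'$ variables and $A$ of full row rank. Suppose that a tree decomposition of the row graph of width $w$ is given, and that some feasible point satisfies $\ell+r_0\le x\le u-r_0$. Put $R_0=\|u-\ell\|_2$. Then, for $0<\eta\le1/2$, a feasible point with objective error at most $\eta\|c\|_2R_0$ can be found in expected time $\widetilde O(n'w^2\log(R_0/(\eta r_0)))$, where $\widetilde O$ hides polylogarithmic factors.

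Build the program of Theorem IV.1, aborting if it exceeds the stated size. Write its rows as $Ax\le\beta$ and replace them by $Ax+\xi^+-\xi^-=\beta$, with $0\le\xi^\pm\le2^{CL}$. The new system has full row rank and the same row graph, and it admits $r_0=1$.

Add the penalty $2^{CL}\tau'^{-1}\sum\xi^-_i$ to the objective, where $\tau'=2^{-C'L}\tau$ and $C'$ is large. The solver then returns a point that obeys the variable bounds, violates each original row by at most $\tau'$, and has value at most $\tau'$ above the original optimum. This takes $N(LM/\varepsilon)^C$ expected operations.

At a leaf containing $x_i$, the pair formed by $g_{v,q_v}(x_i)$ and the loss variable violates the inequalities of the epigraph of $V_i$ by at most $2^{CL}\tau'$. This epigraph has $L$-bit data and lies in dimension $n+1$. By Hoffman's bound [17] and Cramer's rule, the pair is within $2^{CL}\tau'$ of it. Find a nearest point by linear programming, and move $g_{v,q_v}(x_i)$ there by changing the entry $q''(x_i)$.

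For $C'$ large, every leaf state is now within $2\tau$ of $\mathcal P_v$, and every internal state is almost coherent with its children. By Proposition III.3, the function (2) has cost at most $(1+C\varepsilon)\mathrm{OPT}$. Evaluating it visits only the $O(L^2)$ nodes that contain $x$. ∎

For an ellipsoid $E$, let $\alpha\circ E$ be its dilation by $\alpha$ about its center. Define $\varrho(E,E')$ as the minimum of $1$ and the least $t\ge0$ such that $E'\subseteq e^t\circ E$ and $E\subseteq e^t\circ E'$.

An inclusion between ellipsoids persists when both are centered at the origin, as one sees by taking difference bodies. Therefore $E'\subseteq\alpha\circ E$ implies $\beta\circ E'\subseteq\alpha\beta\circ E$ for $\beta\ge1$, and $\varrho$ is a metric.

**Lemma A.1.** *In dimension at most $\Delta$, the convex hull of ellipsoids $E,E'$ contains an ellipsoid $E''$, centered at the midpoint of their centers, with*
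$$\log\operatorname{vol}E''-\tfrac12\log\operatorname{vol}E-\tfrac12\log\operatorname{vol}E'\ge\frac{\varrho(E,E')^2}{C\Delta^2}.$$

*Proof.* Let $g$ be the largest possible left-hand side. By affine invariance take $E=\mathbb B$ and $E'=z+\Sigma\mathbb B$, with $\Sigma=\operatorname{diag}(\sigma_i)$ positive. The choice $E''=z/2+\frac12(I+\Sigma)\mathbb B$ gives
$$g\ge\sum_i\log\frac{1+\sigma_i}{2\sqrt{\sigma_i}}\ge0.$$

We may assume that $\Delta^2g$ is smaller than a small constant. Then $|\sigma_i-1|\le C\sqrt g$, so both ellipsoids contain balls of radius $\kappa=1-C\sqrt g$ about their centers. The hull of these balls contains the ellipsoid centered at $z/2$ with semiaxes $\kappa+|z|/2,\kappa,\dots,\kappa$. Hence $\log(1+|z|/2)\le g+C\Delta\sqrt g$. It follows that $|z|$, and thus $\varrho(E,E')$, is at most $C\Delta\sqrt g$. ∎

**Proof of Lemma V.2.** Consider any finite initial sequence of the rounds of a phase that pass step 1. Let $W=Cm$ bound the total weight.

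*Rounding.* By step 1, balls of radius $\tau/2$ are feasible in step 2. Mix this solution, with weight $\vartheta=1/(\Delta W)$, into the computed centers and matrices. If a computed ellipsoid has a semiaxis $\sigma$, the objective rises by at least $\log(1+\vartheta\tau/(2\sigma))-2$. Near-optimality forces $\sigma\ge2^{-CL}\tau$.

Rounding to $O(L)$ bits therefore preserves the following property. In coordinates where $E_c=\mathbb B$ at a renewal, the monitored states lie in $\frac23\mathbb B$, and their hull contains $\mathbb B/(4\sqrt\Delta)$.

*Renewals require movement.* Put $t_0=1/(12\sqrt\Delta)$. If $\varrho(\mathbb B,E')\le t_0$ and $E'$ has center $z$, then $z+e^{-t_0}\mathbb B\subseteq E'\subseteq e^{t_0}\mathbb B$. So $|z|\le1/(4\sqrt\Delta)$ and $E'\supseteq\frac23\mathbb B$. On the other hand, the state of a closed monitor lies outside the new $P_c^+$. Hence, between consecutive renewals of $c$ with the same weight, its ellipsoid moves by more than $t_0$.

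*Movement costs volume.* Divide each volume by that of the box $|u_c|_\infty\le2B$, so that all logarithms are negative. Let $\Pi_i$ be the exact optimum of step 2 in round $i$. Polytopes shrink and weights grow, so $\Pi_i$ is nonincreasing. Moreover $-CW\Delta L\le\Pi_i\le0$.

For $i\le i'$, the ellipsoids of round $i'$ are feasible in round $i$, with value at least $\Pi_{i'}-\zeta$. The midpoint ellipsoids of Lemma A.1 are also feasible in round $i$. Therefore
$$\sum_c\pi_c^{\,i}\,\varrho(E_c^i,E_c^{i'})^2\le C\Delta^2(\Pi_i-\Pi_{i'}+\zeta).\tag{6}$$

*Chaining.* Give round $i$ the label $\lfloor(\Pi_1-\Pi_i)/\zeta\rfloor$. All labels lie in $[0,\Theta]$, for a power of two $\Theta$ of order $W\Delta L/\zeta$, and $\log\Theta=O(L)$. By (6) and the choice of $\zeta$, the ellipsoids of one child in rounds with equal labels are within $t_0/4$ of each other. Let $i(t)$ be the last round with label at most $t$.

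Take consecutive renewals of $c$ with the same weight, and let $t\le t'$ be their labels. Then $\varrho(E_c^{i(t)},E_c^{i(t')})\ge t_0/2$, so $t<t'$. Split $[t,t']$ into at most $2\log_2\Theta$ dyadic intervals. One of them, $[t_1,t_2]$, satisfies
$$\varrho\big(E_c^{i(t_1)},E_c^{i(t_2)}\big)\ge\frac{t_0}{4\log_2\Theta}.$$
Charge the later renewal to it. The weight of $c$ in round $i(t_1)$ is at least the weight of this renewal, and no interval is charged twice by the same child.

Now sum (6) over the pairs $(i(t_1),i(t_2))$ for all dyadic intervals of one length. The sum telescopes to at most $C\Delta^2\zeta\Theta\le CW\Delta^3L$. There are $O(L)$ lengths, so the charged renewals have total weight at most $CW\Delta^4L^4$.

The remaining renewals are the first one of each child and those at which its weight changes. Since weights are increasing powers of two, their total weight is at most $2W$. ∎

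**Proof of Theorem V.1.** *Correctness of the monitors.* We argue by induction from level $J$ upward. An open monitor at a simple node realizes its state by Proposition III.3(ii).

At other nodes the rounds terminate by Lemma V.2, since each round that passes step 1 renews some child. If the monitor is then open, all monitors of its children are open, and each center $u_c$ lies in the hull of their states. Proposition III.3(iv) realizes $u_c$. Since the centers lie in $\mathcal Y$, Proposition III.3(iii) realizes $u$.

When a monitor closes, $u$ is at distance more than $2\tau$ from a polyhedron containing $\mathcal A_v$. This polyhedron is either $\mathcal P_v$ or the set of states coherent with a point of $\prod P_c$; the inclusion is Proposition III.3(i). Linear programming duality gives a separating inequality with $|\nu|_1\le1$ and margin more than $2\tau$. If the polyhedron is empty, use $0\le-1$. Since $u$ and $\mathcal A_v$ are bounded by $2B$, rounding $\nu$ toward zero and slightly raising the right-hand side yields a cut.

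*Cost.* Let $T_j$ be such that a monitor of level $j$ that receives $N_v$ constraints spends time at most $N_vT_j+(L/\varepsilon)^C$. We may take $T_J=(LM/\varepsilon)^C$.

By Lemma V.2, a phase has at most $m(\Delta L)^C$ rounds and cuts. Step 1 is a linear program. Step 2 maximizes the concave function $\sum\pi_c\log\det A_c$, subject to $(u_c)\in\mathcal Y$ and constraints of the form $\langle\nu,u_c\rangle+|A_c\nu|_2\le\beta+\tau/2$. After shared pin values are identified, its feasible set has outer radius $2^{CL}$, and step 1 supplies an inner ball of radius $2^{-CL}\tau$. Both steps thus take time $(m\Delta L)^C$ by the ellipsoid method [18].

The at most $2\Delta$ monitors created in a renewal of weight $\pi_c$ each receive at most $\pi_c\bar N/m$ constraints, since they are discarded when the weight changes. By Lemma V.2, the monitors of the children receive at most $C\bar N\Delta^5L^4$ constraints in a phase. The factor $m$ has cancelled, which is what makes the recursion efficient. Summing over the phases gives
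$$T_j\le(\Delta L)^C\,T_{j+1}+(m\Delta LM)^C.$$
Since $J\le CL/\log b+1$, we get $T_0\le(L/\varepsilon)^{CJ}(bM)^C$, which is the stated bound.

An evaluation visits at most $2^d$ children of each monitor and $2\Delta$ monitors of each child. It therefore obeys the same bound.

*The top level.* Hold $f=0$ until a constraint with $V_i(0)\ne0$ arrives. Then set $t$ equal to the lower bound $2^{-CL}$ on $\mathrm{OPT}$. Run the rounds with the root as the only child, with weight $1$ and $\mathcal Y=\{r+s\le t\}$. Whenever step 1 fails, multiply $t$ by $1+\varepsilon$, round it down to $O(L)$ bits, and restart.

If $t>K_0\mathrm{OPT}$, then $\mathcal Y$ contains an admissible state and step 1 cannot fail. Since $\mathrm{OPT}$ never decreases, we always have $t\le(1+\varepsilon)K_0\mathrm{OPT}$, and there are $O(L/\varepsilon)$ restarts. The function held realizes a state with $r+s\le t$. Hence
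$$\mathrm{OPT}\le\mathcal E(f)\le K_0t+3\tau_0\le(1+C\varepsilon)\mathrm{OPT}.\qquad∎$$

**Proof of Proposition V.3.** Let the points $X_i\in[0,U]^2$ be distinct, and let the lines have integer coefficients bounded by $U$. Here $U=N^{O(1)}$ is a large power of two. For a small dyadic $\rho$, insert the constraints $f(\rho X_i)\ge\rho^2$.

To test a line $\ell=0$, put $q(x)=\rho^2\ell(x/\rho)^2$. Insert the constraints $f=q$ at the six points $\rho U(2+i,2+j)$, where $i,j\ge0$ are integers with $i+j\le2$. Read the estimate of $\mathrm{OPT}$, and then delete these six constraints.

If no $X_i$ lies on the line, then $q$ times a fixed cutoff is feasible and has Sobolev norm at most $CU^2$.

Suppose instead that some $X_i$ lies on the line. We have $W^{k,p}\subset C^{2,\alpha}$ for some $\alpha\in(0,1)$, and the six points determine quadratic polynomials. Thus every feasible $f$ satisfies
$$|f-q|\le C(\rho U)^{2+\alpha}\|f\|_{W^{k,p}}\quad\text{on }[0,4\rho U]^2.$$
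At $\rho X_i$ the left-hand side is at least $\rho^2$, so $\|f\|_{W^{k,p}}\ge c\rho^{-\alpha}U^{-3}$.

For $\rho=U^{-C}$ with $C$ large, an estimate within a factor $2$ distinguishes the two cases. The reduction uses $O(N)$ updates and $L=O(\log N)$. ∎
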